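# LIMITS OF SCALARIZATION BY POSITIVE WEIGHTS IN BANACH SPACES AND IN LINEAR OPTIMAL CONTROL

Claude

*Autonomous unpublished manuscript*

## Introduction

A problem with several costs is commonly attacked by minimizing a sum of the costs with strictly positive weights. This may miss some Pareto optima, but Arrow, Barankin and Blackwell [1] showed that, in a compact convex set of cost vectors, those missed are limits of those found. Da Cunha and Polak [2] carried this result from the cost vectors to the solutions themselves. They assumed a convex problem, a locally compact constraint set, and regularity, which means that each solution is determined by its cost vector. Their paper also treats optimal control, where the set of controls is in general not locally compact in the $\mathcal L^1$ norm. It therefore does not decide whether a Pareto optimal control can be approximated by positively weighted optimal controls.

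Here we determine how far their density theorem extends. In Section I we show that, for a closed convex subset of a Banach space, local compactness is necessary if the theorem is to hold for all regular convex problems. Our main result, Theorem 4, concerns a time-invariant system $\dot x=Fx+Gu$ starting at the origin, with controls in a compact convex neighborhood of zero. Density in $\mathcal L^1$ holds for all regular problems with time-invariant convex running costs **if and only if the Kalman matrix of the system has rank at most one**. In Section IV we show that density can fail with polynomial costs. One example has a quadratic cost, a linear cost and a curved control set. The other has a convex quartic cost, a linear cost and a cube of controls.

The closest earlier work is as follows. In finite dimensions, where local compactness is automatic, a convex example without density was given by Durier [3]. Daniilidis, De Bernardi and Miglierina [4] showed that the theorem of [1] fails in $\ell^2$, that is, for infinitely many criteria. Our examples are regular and have two criteria. Olech [5] and Visintin [6] showed that extremality or strict convexity turns weak convergence into strong convergence. Conversely, Domínguez Corella and Wachsmuth [7] showed that minimizers of affine problems must be bang-bang to be stable under general small perturbations. These results do not settle our question, in which only finitely many weights vary: in rank one, density holds at controls that are not bang-bang. Borrowed techniques are credited where they are used.

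## I. The Basic Problem and the Necessity of Local Compactness

Let $A$ be a nonempty closed convex subset of a real Banach space $\mathcal X$, and let $h=(h^1,\dots,h^p)$ have continuous convex components. Vectors in $E^p$ are ordered componentwise. Let $\Lambda$ be the set of $\lambda\in E^p$ with strictly positive components whose sum is one.

**Definition 1:** The problem $P$ is to find $\hat x\in A$ such that $x\in A$ and $h(x)\le h(\hat x)$ imply $h(x)=h(\hat x)$. The problem $P(\lambda)$ is to minimize $\langle\lambda,h(x)\rangle$ over $A$. We write

$$L=\{x\mid x\text{ solves }P\},\qquad M=\{x\mid x\text{ solves }P(\lambda)\text{ for some }\lambda\in\Lambda\}. \tag{1}$$

**Definition 2:** The problem $P$ is *regular* if $\hat x\in L$, $x\in A$ and $h(x)=h(\hat x)$ imply $x=\hat x$.

Always $M\subset L$. Taking midpoints shows that $P$ is regular if some $h^i$ is strictly convex. We shall use the following known results.

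**(A)** Every minimal point of a compact convex set $Y\subset E^p$ is a limit of points each of which minimizes $\langle\lambda,\cdot\rangle$ over $Y$ for some $\lambda\in\Lambda$ ([1]).

**(B)** Every point of $L$ solves $P(\lambda)$ for some $\lambda\in\overline\Lambda$. If $P$ is regular and $A$ meets every closed ball in a compact set, then $L\subset\overline M$ ([2], Theorems 3 and 4).

**(C)** A bounded subset of $\mathcal X$ at positive distance from $0$ contains a basic sequence, unless its weak closure is weakly compact and does not contain $0$ ([8], Theorem 1.5.6).

**Theorem 1:** The following are equivalent.

(i) $A$ is locally compact.

(ii) $L\subset\overline M$ for every regular problem on $A$ with finitely many continuous convex criteria.

(iii) $L\subset\overline M$ for every regular problem on $A$ with two Lipschitz convex criteria for which each $P(\lambda)$, $\lambda\in\overline\Lambda$, has a solution.

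**Proof:** A homothety centered at a point of $A$ maps any bounded part of $A$ into an arbitrarily small neighborhood of that point in $A$. Hence (i) implies that $A$ meets closed balls in compact sets, and (ii) follows from (B). Clearly (ii) implies (iii).

Suppose that (i) fails. Then $A$ contains a bounded sequence $(a_k)$ whose mutual distances are bounded away from zero. If this sequence is relatively weakly compact, let $z\in A$ be a weak cluster point of it. Otherwise let $z$ be any point of $A$. After at most one term is deleted, (C) applies to $\{a_k-z\}$. Translating $z$ to the origin, we may assume that $A$ contains $0$ and a basic sequence $(e_k)_{k\ge1}$ which is bounded and bounded away from zero. Its coefficient functionals extend to functionals $e_k^*$ on $\mathcal X$ with $\beta=\sup_k\|e_k^*\|<\infty$. The set

$$D=\Big\{\sum_k\alpha_ke_k\ \Big|\ \alpha_k\ge0,\ \sum_k\alpha_k\le1\Big\}$$

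is a closed convex subset of $A$. Define

$$\ell^1=\sum_k4^{-k}e_k^*,\qquad \ell^2=-\sum_k2^{-k}e_k^*,\qquad h^i(x)=\ell^i(x)+\kappa\operatorname{dist}(x,D), \tag{2}$$

where $\kappa>\max_i\|\ell^i\|$. This is the usual exact penalty [9]: every point outside $D$ is strictly worse, in both criteria, than some point of $D$. It therefore suffices to study the problem on $D$.

Identify $x=\sum\alpha_ke_k$ with the probability measure which puts mass $\alpha_k$ at the node $2^{-k}$ and the remaining mass at the node $0$. Then $h^1(x)$ is its second moment and $-h^2(x)$ is its mean. The polynomial $(t-2^{-k})(t-2^{-k-1})$ is positive at all nodes other than its two roots. Hence, among the measures with a given mean in $[2^{-k-1},2^{-k}]$, exactly one has the least second moment. Only $x=0$ has mean zero. Thus $P$ is regular. Also $0\in L$, since it is the only minimizer of $h^1$.

The set of nodes is compact, so every $P(\lambda)$ has a solution. For $\lambda\in\Lambda$, the function $\lambda^1t^2-\lambda^2t$ has a negative minimum over the nodes, attained at no more than two of them. Every $x\in M$ therefore has a coefficient $\alpha_k\ge1/2$, and so $\|x\|\ge1/(2\beta)$. Hence (iii) fails. ∎

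## II. An Application to Optimal Control

The criteria (2) need not be integrals of running costs. For such integrals the question has a different answer.

**The Optimal Control Problem:** Consider the system

$$\dot x(t)=Fx(t)+Gu(t),\qquad x(0)=x_0\in E^n,\qquad t\in[0,T], \tag{3}$$

where $F$ and $G$ are constant matrices. Let $U\subset E^m$ be compact and convex, and let $g$ be an affine map. Let $A$ be the set, assumed nonempty, of measurable controls with values in $U$ for which $g(x(T))=0$. The choice $g\equiv0$ gives a free terminal state. Given finite convex functions $c^1,\dots,c^p$ on $E^n\times E^m$, set

$$h^i(u)=\int_0^Tc^i(x(t),u(t))\,dt. \tag{4}$$

Closures are taken in $\mathcal L^1$. On $A$, convergence in $\mathcal L^1$ is equivalent to convergence in measure, and to convergence in any $\mathcal L^q$ with $1\le q<\infty$.

The set $A$ is weakly compact in $\mathcal L^2$. The $h^i$ are bounded, convex and norm continuous on $A$, hence weakly lower semicontinuous. In particular, every $P(\lambda)$ has a solution. We first check that costs and trajectories can always be approximated.

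**Lemma 1:** If the problem is regular and $\hat u\in L$, there exist $u_j\in M$ such that $h(u_j)\to h(\hat u)$, $u_j\to\hat u$ weakly in $\mathcal L^2$, and the trajectories $x_j$ converge uniformly to $\hat x$.

**Proof:** Let $\bar y$ be an upper bound for $h$ on $A$. The set
$$Y=\{y\mid h(u)\le y\le\bar y\text{ for some }u\in A\}$$
is compact and convex, and $h(\hat u)$ is minimal in it. Let $y_j\to h(\hat u)$ be given by (A), and choose $u_j\in A$ with $h(u_j)\le y_j$. Since the weights are strictly positive, $h(u_j)=y_j$ and $u_j\in M$. Every weak cluster point $u$ satisfies $h(u)\le h(\hat u)$, and so equals $\hat u$. Weak convergence of the controls gives uniform convergence of the solutions of (3). ∎

**Lemma 2:** Suppose that in Lemma 1 we have $\inf_j\|u_j-\hat u\|_1>0$. Then there exist bounded measurable functions $d$ and $\delta^1,\dots,\delta^p$, with $d$ not almost everywhere zero, such that for almost all $t$ and all $|\eta|\le1$,

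$$\hat u+\eta d\in U,\qquad c^i(\hat x,\hat u+\eta d)=c^i(\hat x,\hat u)+\eta\delta^i,\quad i=1,\dots,p. \tag{5}$$

Moreover, if $b\in E^m$ and a measurable set $S$ satisfy $\int_S|\langle b,u_j-\hat u\rangle|\,dt\to0$, then $\langle b,d\rangle=0$ almost everywhere on $S$.

**Proof:** By the fundamental theorem on Young measures [10], there exist a subsequence and a measurable family of probability measures $\nu_t$ on $U$ such that
$$\int\varphi(t,u_j(t))\,dt\to\iint\varphi(t,v)\,d\nu_t(v)\,dt$$
for every bounded $\varphi$ which is measurable in $t$ and continuous in $v$. The mean of $\nu_t$ is $\hat u(t)$, and Lemma 1 gives
$$\iint c^i(\hat x(t),v)\,d\nu_t(v)\,dt=h^i(\hat u).$$
Thus Jensen's inequality is an equality for almost all $t$. Consequently $c^i(\hat x(t),\cdot)$ coincides with a supporting affine function on the support of $\nu_t$, and hence on the convex hull of that support.

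Since $\|u_j-\hat u\|_1$ stays away from zero, some coordinate $v^k$ has positive variance on a set of times of positive measure. With $\kappa=(1+\operatorname{diam}U)^{-1}$, put

$$d(t)=\kappa\int(v^k-\hat u^k(t))(v-\hat u(t))\,d\nu_t(v).$$

Its $k$-th component is $\kappa$ times that variance. The point $\hat u+\eta d$ is the mean of the probability measure $(1+\eta\kappa(v^k-\hat u^k))\nu_t$, so it lies in the convex hull of the support. This proves (5), with $\delta^i=c^i(\hat x,\hat u+d)-c^i(\hat x,\hat u)$.

Under the last hypothesis, $\langle b,v-\hat u(t)\rangle$ vanishes on the support of $\nu_t$ for almost all $t\in S$, which gives the last assertion. ∎

**Theorem 2:** If $n=1$ and the Optimal Control Problem is regular, then $L\subset\overline M$.

The proof exchanges arcs of a trajectory and changes its time scale. Related devices are familiar for scalar autonomous problems with one cost; see [11], [12].

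**Proof:** Write the system as $\dot x=Fx+\langle b,u\rangle$.

*Step 1.* We claim that, for any control in $L$, the interval $[0,T]$ splits into at most three intervals on each of which the trajectory $x$ is monotone.

Suppose that, for some level $z$, the function $x-z$ has strictly alternating signs at $t_1<t_2<t_3<t_4$. Let $(s_1,s_2)$ and $(s_3,s_4)$ be the components of $\{t\mid x(t)\ne z\}$ containing $t_2$ and $t_3$. The arcs over $[s_1,s_2]$, $[s_2,s_3]$ and $[s_3,s_4]$ all begin and end at $z$. Exchange the first and the third, together with their controls. By time invariance, the result is admissible and has the same cost vector. It differs from $x$ just after $s_1$, contrary to regularity. So no such alternation exists.

Let $x$ attain its minimum at $t_-$ and its maximum at $t_+$. By symmetry we may assume $t_-\le t_+$. Then $x$ is nonincreasing on $[0,t_-]$, nondecreasing on $[t_-,t_+]$ and nonincreasing on $[t_+,T]$. Indeed, two times violating any of these statements would form an alternation with $t_-$ and $t_+$.

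*Step 2.* Suppose that $\hat u\in L\setminus\overline M$, and take $u_j$ from Lemma 1. By Step 1, $|\dot x_j|=\sigma_j\dot x_j$, where $\sigma_j$ takes the values $\pm1$ and has at most two jumps. Pass to a subsequence for which $\sigma_j\to\sigma$ in $\mathcal L^2$. On $S=\{t\mid\dot{\hat x}(t)=0\}$, weak convergence gives

$$\int_S|\dot x_j|\,dt\to\int_S\sigma\dot{\hat x}\,dt=0.$$

Since $x_j\to\hat x$ uniformly, it follows that $\int_S|\langle b,u_j-\hat u\rangle|\,dt\to0$. The function $d$ of Lemma 2 therefore satisfies

$$\langle b,d(t)\rangle=\gamma(t)\dot{\hat x}(t) \tag{6}$$

for a finite measurable function $\gamma$, which we take to be zero on $S$.

*Step 3.* Choose a set of positive measure on which $d\ne0$ and $\gamma$ is bounded. The bounded measurable functions supported on this set form an infinite dimensional space. Hence it contains a nonzero $\zeta$ satisfying the $p+2$ linear conditions

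$$\int\zeta\gamma\,dt=0,\qquad \int\zeta\,[\delta^i-\gamma c^i(\hat x,\hat u)]\,dt=0,\qquad \int\zeta\,[2\langle\hat u,d\rangle-\gamma|\hat u|^2]\,dt=0. \tag{7}$$

Scale $\zeta$ so that $|\zeta|\le1/2$ and $|\zeta\gamma|\le1/2$, and put
$$\rho=1-\zeta\gamma,\qquad \eta=\zeta/\rho,\qquad \tau(t)=\int_0^t\rho(s)\,ds.$$
Then $|\eta|\le1$, and $\tau$ is a bi-Lipschitz map of $[0,T]$ onto itself. Define

$$\tilde x(\tau(t))=\hat x(t),\qquad \tilde u(\tau(t))=\hat u(t)+\eta(t)d(t).$$

By (6),
$$F\hat x+\langle b,\hat u+\eta d\rangle=(1+\eta\gamma)\dot{\hat x}=\dot{\hat x}/\rho.$$
Thus $\tilde x$ is the trajectory of $\tilde u$, and $\tilde u\in A$. From (5) and (7),

$$h^i(\tilde u)=\int[c^i(\hat x,\hat u)+\eta\delta^i]\rho\,dt=h^i(\hat u),$$

$$\|\tilde u\|_2^2=\int|\hat u+\eta d|^2\rho\,dt=\|\hat u\|_2^2+\int\frac{\zeta^2|d|^2}{\rho}\,dt>\|\hat u\|_2^2.$$

So $\tilde u\ne\hat u$ has the cost vector of $\hat u$, which contradicts regularity. ∎

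**Remark:** For any $n$, a regular problem satisfies $L\subset\overline M$ in two further cases, which are in essence those of [6] and [5]. If some $c^i$ is strictly convex in $u$, then (5) is impossible. If all the $c^i$ are affine, then finitely many linear conditions on a small $\zeta$ make $\hat u+\zeta d$ a second admissible control with the same cost vector.

## III. Systems of Kalman Rank Greater Than One

We begin with the double integrator. In the following example, a small weight $\varepsilon$ on the second cost favors a linear relation between position and acceleration. This relation is the equation of an oscillator with frequency about $\varepsilon^{-1/2}$.

**Theorem 3:** Let $T>0$, and consider

$$\ddot\xi=v,\qquad \xi(0)=\dot\xi(0)=0,\qquad |v|\le2, \tag{8}$$

with free terminal state and the convex running costs

$$c^1=\sqrt{\xi^2+(1-v)^2}-(1-v),\qquad c^2=\tfrac12(1-\xi)^2. \tag{9}$$

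This problem is regular, and the control $v=0$ belongs to $L\setminus\overline M$.

**Proof:** The criterion $h^2$ is strictly convex, so the problem is regular. We have $c^1\ge0$, with equality only if $\xi=0$. Hence $v=0$ is the only minimizer of $h^1$ and belongs to $L$.

Suppose that $v_j$ solves $P(\lambda_j)$, with $\lambda_j\in\Lambda$, and that $\|v_j\|_1\to0$. By continuity, $0$ solves $P(\lambda)$ for every cluster point $\lambda$ of $(\lambda_j)$. A small constant control $\delta>0$ gives $h^1=O(\delta^2)$ and lowers $h^2$ by $\delta T^3/6+O(\delta^2)$. Hence $\lambda^2=0$, and so $\varepsilon_j=\lambda_j^2/\lambda_j^1\to0$.

We take $j$ large and omit it from the notation. Constants denoted by $C$ or $C_0$ depend only on $T$. Put
$$\varepsilon=\sin\theta,\qquad a=\tan\theta,\qquad \omega=a^{-1/2},$$
where $\theta>0$ is small. For any admissible control, set $y=1-\xi/a$ and $e=v-y$. Then $\ddot y=-\omega^2(y+e)$, $y(0)=1$ and $\dot y(0)=0$, so that

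$$y(t)=\cos\omega t-\omega\int_0^t\sin(\omega(t-s))\,e(s)\,ds. \tag{10}$$

Let $R=\sqrt{\xi^2+(1-v)^2}$, $l=\xi\sin\theta+(1-v)\cos\theta$, and $\Gamma=R-l\ge0$. Direct calculation gives

$$c^1+\varepsilon c^2=\Gamma+(1-\cos\theta)(v-1)+\tfrac\varepsilon2\xi^2+\tfrac\varepsilon2,\qquad \Gamma\,(R+l)=\varepsilon^2e^2. \tag{11}$$

We have $R\le T^2+3$ and $(1-v)\cos\theta\le R+l\le2R$. Therefore

$$a^2e^2\le C\Gamma\ \text{ always},\qquad \Gamma\le8a^2e^2\ \text{ if }v\le\tfrac34. \tag{12}$$

Also $\Gamma=0$ if $e=0$ and $v\le1$, since then $\xi=a(1-v)\ge0$ and $R=l$.

*Step 1.* Compare the optimal control $v$ with the control $\cos\omega t$, for which $e=0$, $\Gamma=0$ and $0\le\xi\le2a$. Since $1-\cos\theta\le a^2$, (11) and (12) show that the optimal control satisfies

$$\|e\|_2^2\le C(\|v\|_1+\omega^{-1}+a)\to0. \tag{13}$$

Let $t_k=2\pi k/\omega$. By averaging, we can choose a period $[t_{k-1},t_k]\subset[T/2,T]$ on which the mean of $|v|+|e|$ tends to zero. In the variable $s=\omega t$, this period has length $2\pi$, and both $y=v-e$ and $y_{ss}=-v$ tend to zero in $\mathcal L^1$ on it. Hence $y$ and $y_s$ tend to zero uniformly on it.

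Let $w$ be the solution of $\ddot w+\omega^2w=0$ with the same value and derivative as $y$ at $t_k$. For large $j$, its amplitude is at most $1/2$. Note also that $k\ge T\omega/(4\pi)$.

*Step 2.* We now reach the same state at $t_k$ at very small cost. Write
$$w-\cos\omega t=\alpha\cos\omega t+\beta\sin\omega t,\qquad \sqrt{\alpha^2+\beta^2}\le3/2.$$
The set where $\cos\omega t\le0$ meets $[0,t_k]$ in $k$ half periods, which we call windows. Define

$$\tilde e(t)=\frac2{\pi k}(\alpha\sin\omega t-\beta\cos\omega t)$$

in the windows, and $\tilde e=0$ elsewhere. Let $\tilde y$ be given by (10) with $\tilde e$ in place of $e$. The control $\tilde v=\tilde y+\tilde e$ then has the trajectory $\tilde\xi=a(1-\tilde y)$.

Each completed window adds $(w-\cos\omega t)/k$ to the right side of (10). After $i$ windows, and before the next,

$$\tilde v=\tilde y=(1-i/k)\cos\omega t+(i/k)\,w. \tag{14}$$

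Thus $|\tilde v|\le1$ and $\tilde\Gamma=0$ outside the windows. During the next window, $\tilde v$ differs from the right side of (14) by at most $4/k$, and that right side lies in $[-1,1/2]$. Hence $-2\le\tilde v\le3/4$ there, and (12) gives $\tilde\Gamma\le Ca^2/k^2\le Ca^3$. Throughout, $|\tilde\xi|\le3a$.

By (14) with $i=k$, the controls $\tilde v$ and $v$ reach the same state at $t_k$. In particular, they have the same integral over $[0,t_k]$. Continue $\tilde v$ by $v$ after $t_k$. Optimality of $v$ and (11) give $\int_0^{t_k}\Gamma\,dt\le Ca^3$. By (12),

$$\int_0^{T/2}e^2\,dt\le C_0a. \tag{15}$$

*Step 3.* From (10), (15) and the Schwarz inequality, $|y(t)-\cos\omega t|\le\sqrt{C_0t}$ for $t\le T/2$. Fix $t_*\in(0,T/2]$ with $C_0t_*\le1/16$. Since $v=y+e$,

$$\|v\|_1\ge\int_0^{t_*}|\cos\omega t|\,dt-\frac{t_*}4-\|e\|_1\longrightarrow\Big(\frac2\pi-\frac14\Big)t_*>0.$$

This contradicts $\|v\|_1\to0$. ∎

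**Theorem 4:** Fix $F$, $G$ and $T>0$. Let $x_0=0$, and let $U$ be compact and convex with $0$ in its interior. Then $L\subset\overline M$ holds for every regular Optimal Control Problem with these data if and only if

$$\operatorname{rank}\,[\,G,\ FG,\ \dots,\ F^{n-1}G\,]\le1. \tag{16}$$

If (16) fails, there is a regular problem with two convex running costs and free terminal state for which $0\in L\setminus\overline M$.

**Proof:** Under (16), all trajectories lie in an invariant subspace of dimension at most one. Theorem 2 applies to the system restricted to this subspace. If the dimension is zero, we use a constant scalar state.

Suppose that (16) fails. We first find row vectors $r_1,r_2$ and a feedback law $u=Kx+kv$, with $v$ scalar, under which

$$\frac d{dt}(r_1x)=r_2x,\qquad \frac d{dt}(r_2x)=v. \tag{17}$$

If $\operatorname{rank}G\ge2$, choose $r_1,r_2$ so that $r_1G$ and $r_2G$ are independent, and solve (17) linearly for $u$. Otherwise the range of $G$ is spanned by a vector $b=Gk$, and $Fb$ is not a multiple of $b$. Choose $r_1$ with $r_1b=0$ and $r_1Fb=1$, and take $r_2=r_1F$ and $u=k(v-r_2Fx)$.

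Multiplying $k$ by a positive number and dividing $r_1,r_2$ by the same number preserves (17). Since $x_0=0$ and $0\in\operatorname{int}U$, we may therefore assume that every measurable $v$ with $|v|\le2$ generates a control $u_v$ with values in $U$. Let $x_v$ be its trajectory. With $c^i(\xi,v)$ as in (9), define the convex functions

$$\bar c^{\,i}(x,u)=c^i\big(r_1x,\ r_2(Fx+Gu)\big),\qquad \Pi(x,u)=\min_{|v|\le2}|u-Kx-kv|.$$

Given any $u\in A$, let $v(t)$ attain the minimum in $\Pi(x(t),u(t))$. This $v$ is measurable, since $k\ne0$. The difference $z=x-x_v$ satisfies

$$\dot z=(F+GK)z+G(u-Kx-kv),\qquad z(0)=0.$$

Hence $\|x-x_v\|_\infty+\|u-u_v\|_1\le C_1\int\Pi(x,u)\,dt$. The $\bar c^{\,i}$ are Lipschitz on bounded sets, so

$$\Big|\int\bar c^{\,i}(x,u)\,dt-\int\bar c^{\,i}(x_v,u_v)\,dt\Big|\le C_2\int\Pi(x,u)\,dt,$$

where $C_1$ and $C_2$ do not depend on $u$.

Take $\bar c^{\,i}+(C_2+1)\Pi$, $i=1,2$, as running costs. Every control not of the form $u_v$ is then strictly worse, in both criteria, than one of that form. By (17), the cost vector of $u_v$ is that of $v$ in Theorem 3. The new problem is therefore regular, and its sets $L$ and $M$ are the images of those of Theorem 3 under $v\mapsto u_v$.

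Finally, $u_0=0$, and the identity $v=r_2(Fx_v+Gu_v)$ bounds $\|v\|_1$ by a constant times $\|u_v\|_1$. Hence $0\in L\setminus\overline M$. ∎

## IV. Examples with Polynomial Costs

The costs constructed in Section III are not everywhere differentiable. We now show that this is not the cause of the failure. The first example also shows that "affine" cannot be replaced by "quadratic" in the Remark after Theorem 2.

**Theorem 5:** Let $\ddot\xi=v$ on $[0,\pi]$, with $\xi(0)=\dot\xi(0)=0$ and free terminal state. Let the control $(v,a,w,q)$ range over

$$U=\operatorname{co}\{(v,a,av,a^2)\mid |v|\le1,\ 0\le a\le1\},$$

and let

$$c^1=q+(\xi-a+w)^2,\qquad c^2=-2a. \tag{18}$$

This problem is regular, $L=M\cup\{0\}$, and every control in $M$ has $\|v\|_1\ge1$.

**Proof:** For $\lambda\in\overline\Lambda$, let $\alpha$ be the unique minimizer of $\lambda^1a^2-2\lambda^2a$ on $[0,1]$. It is positive exactly when $\lambda^2>0$. The linear form $\lambda^1q-2\lambda^2a$ attains its minimum over $U$ exactly on the segment
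$$\{(v,\alpha,\alpha v,\alpha^2)\mid|v|\le1\}.$$
For a control with values in this segment, the square in (18) vanishes if and only if $\alpha\ddot\xi+\xi=\alpha$. There is exactly one such control $u_\alpha$. For $\alpha=0$ it is zero, and for $\alpha>0$ it has

$$v(t)=\cos(t/\sqrt\alpha). \tag{19}$$

Thus $u_\alpha$ is the only solution of $P(\lambda)$ when $\lambda^1>0$. When $\lambda^1=0$, the control $u_1$ is the only solution of $P(\lambda)$ with the least value of $h^1$. By the first part of (B),
$$L=\{u_\alpha\mid0\le\alpha\le1\},\qquad M=\{u_\alpha\mid0<\alpha\le1\}.$$
A control with the cost vector of a solution is itself a solution, and the values $h^2(u_\alpha)=-2\pi\alpha$ are distinct. So the problem is regular. Finally, for $\omega\ge1$ we have $\int_0^\pi|\cos\omega t|\,dt\ge2\lfloor\omega\rfloor/\omega\ge1$. ∎

Here the weights select among the segments in the boundary of a curved control set. In the next example the control set is a cube, and the frequency is selected by a mixed term in a globally convex polynomial. The idea of absorbing such terms by convex terms of higher order was suggested by Kiselman's examples [13].

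**Theorem 6:** On $[0,1]$, consider the system

$$\xi^{(6)}=v,\qquad \dot y=b,\qquad (v,a,b)\in[-1,1]^3,$$

with zero initial state and the terminal constraint $\xi(1)=y(1)$. Write $z=\ddot\xi$, $s^2=\xi^2+z^2$ and $r^2=a^2+b^2$, and let

$$c^1=(\xi+az)^2+s^4+\Phi(a,b),\qquad \Phi=2r^2+2r^4-a^3b,\qquad c^2=-a. \tag{20}$$

Then $c^1$ is a quartic which is convex on the whole space, the problem is regular, and $0\in L\setminus\overline M$.

**Proof:** Let primes denote derivatives along a straight line in the space of $(\xi,z,a,b)$. Since $|\xi+az|\le s\sqrt{1+a^2}$,

$$\big((\xi+az)^2\big)''\ge4(\xi+az)a'z'\ge-2(1+a^2)a'^2-2s^2z'^2.$$

Furthermore,
$$(s^4)''\ge4s^2z'^2,\qquad (r^4)''\ge4r^2(a'^2+b'^2),\qquad |(a^3b)''|\le6r^2(a'^2+b'^2).$$
In particular,

$$\Phi''\ge(4+2r^2)(a'^2+b'^2). \tag{21}$$

These inequalities show that $c^1-\frac12s^4-r^2$ is convex. Hence $c^1$ is strictly convex in $(\xi,z,a,b)$, the criterion $h^1$ is strictly convex, and the problem is regular. Since $c^1\ge0$, the zero control is the only minimizer of $h^1$ and belongs to $L$.

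Suppose that a sequence of controls in $M$ tends to zero in $\mathcal L^1$. Comparison with a small constant $a>0$ shows that $0$ solves no $P(\lambda)$ with $\lambda^2>0$. As in Theorem 3, the corresponding ratios $\varepsilon=\lambda^2/\lambda^1$ therefore tend to zero.

Let $(\alpha,\beta)$ minimize $\Phi-\varepsilon a$ over the plane. By (21), $(\alpha,\beta)\to0$. The stationarity equations are
$$\alpha(4+8r^2-3\alpha\beta)=\varepsilon,\qquad \beta(4+8r^2)=\alpha^3.$$
Hence $\alpha>0$ and $\beta=(\frac14+o(1))\alpha^3$. Put $\omega=\alpha^{-1/2}$, and consider the competitor

$$a=\alpha,\qquad b=\beta,\qquad \xi=\beta t^6\cos(\omega(t-1)).$$

It satisfies the boundary conditions and has $|v|\le\frac14+o(1)$, so it is admissible. It also has $\xi+\alpha z=O(\alpha^{7/2})$ and $s^4=O(\alpha^8)$. Comparing costs and using (21), we find that the optimal control satisfies

$$\int_0^1\big[(\xi+az)^2+2(a-\alpha)^2+2(b-\beta)^2\big]dt\le C\alpha^7.$$

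Since $|z|\le1$ and $\xi(1)=\int_0^1b\,dt$, it follows that, for small $\alpha$,

$$\|\xi+\alpha\ddot\xi\|_2\le C\alpha^{7/2},\qquad \xi(1)\ge\alpha^3/5. \tag{22}$$

Let $w$ solve $\ddot w+\omega^2w=0$, with the same value and derivative as $\xi$ at $t=1$. Its amplitude $\rho$ is at least $\alpha^3/5$. By variation of constants and (22),
$$|\xi(t)-w(t)|\le C\alpha^3\sqrt{1-t}.$$
Hence $|\xi-w|\le\rho/2$ on an interval $J=[1-t_*,1]$, where $t_*>0$ does not depend on $\alpha$.

Let $\Delta$ be the forward difference with step $\tau=\pi/\omega$. If $|w(t)|=\rho$ and $[t,t+6\tau]\subset J$, then $|\Delta^6w(t)|=64\rho$ and $|\Delta^6(\xi-w)(t)|\le32\rho$. Therefore

$$32\rho\le|\Delta^6\xi(t)|=\Big|\int_{[0,\tau]^6}v(t+s_1+\dots+s_6)\,ds\Big|\le\tau^5\int_t^{t+6\tau}|v|.$$

Since $\tau^6=\pi^6\alpha^3$, the mean of $|v|$ over $[t,t+6\tau]$ is at least $\pi^{-6}$. Consecutive intervals of this kind cover $J$ except for a set of length $O(\tau)$. Thus $\liminf\|v\|_1\ge\pi^{-6}t_*>0$, a contradiction. ∎

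## Conclusion

For the regular control problems considered here, positive weights always approximate the costs and trajectories of the Pareto solutions. In the setting of Theorem 4, they approximate the controls for all choices of costs exactly when the Kalman rank is at most one. Each negative example uses two criteria, which is the least possible number, since $L=M$ when $p=1$. Repeating a criterion gives examples for every $p\ge2$.

Two questions are not settled. We have not decided whether density in $\mathcal L^1$ holds for regular problems with convex quadratic costs and a polyhedral control set; Theorems 5 and 6 show that neither restriction suffices by itself. Also, the proof of Theorem 2 depends on time invariance. It does not cover time-dependent costs, or systems of rank one whose uncontrollable part is in motion.
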